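# A SQUARE-ROOT LAW FOR THE NUMBER OF CUTS IN STOCHASTIC PROGRAMS WITH MANY SCENARIOS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decomposition method learns about a two-stage stochastic program by solving the second-stage program of one scenario at one first-stage decision, which yields one cut. With $N$ scenarios and $n$ first-stage variables, methods that treat every scenario at each trial point need, in the worst case, on the order of $Nn\log(1/\varepsilon)$ cuts to reach a high accuracy $\varepsilon$. For convex Lipschitz recourse costs and a bounded set of decisions, we give a randomized method that needs $N\sqrt n\log(1/\varepsilon)$ cuts, apart from logarithmic factors and an additive term polynomial in $n$ and $\log(N/\varepsilon)$. This is optimal up to powers of $\log N$ among randomized methods that see the scenarios only through cuts, provided $n^C\le N\le e^{n/C}$ and $e^{-\sqrt n}\le\varepsilon\le n^{-2}$, where $C$ is an absolute constant. The lower bound holds for linear programs in which only the right-hand side is random.

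## 1. Introduction.

At each trial decision, the L-shaped method of Van Slyke and Wets [27] solves the second-stage program for every outcome of the random data. Its authors saw that this step is the main obstacle to using the method [27, §5]. They also noted that sampling, as proposed by Dantzig and Madansky [12], can produce a constraint which removes the optimal solution, and they deferred the analysis of sampling to later work. Behind their discussion lies a basic question. How many second-stage programs must be solved to find an accurate solution, and by how much can sampling reduce this number?

Call the information obtained from one scenario at one point a *cut*, and call $N$ cuts taken at a common point, one for each scenario, a *pass*. The L-shaped method and its multicut and regularized forms [3], [25] proceed by passes. The standard bound for the unregularized method is exponential in the number $n$ of first-stage variables (see [18]). Central cutting plane methods need only $O(n\log(1/\varepsilon))$ passes at high accuracy [24], [26]. No method that proceeds by passes can do better, since all scenarios may be alike and the lower bound for a single convex function then applies [24], [6]. The total is thus $Nn\log(1/\varepsilon)$ cuts.

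Many methods omit scenarios at some trial points (see, e.g., [4], [15]). Stochastic approximation [22] needs no passes at all, but its cost grows like $\varepsilon^{-2}$. When the dimension is unrestricted, a power of $1/\varepsilon$ cannot be avoided for nonsmooth sums [28]. Dong, Jiang, Lee, Padmanabhan and Ye [13] obtain nearly $\sum_i n_i\log(1/\varepsilon)$ cuts when the $i$th term depends on only $n_i$ variables. This is again $Nn\log(1/\varepsilon)$ when each scenario depends on the whole decision. To our knowledge, no smaller power of $n$ has been obtained in the leading term for general convex recourse costs at high accuracy.

We show that when scenarios are numerous the correct power is $\sqrt n$. The algorithm selects a small random set of scenarios once and for all. These scenarios alone define a barrier, and we follow the central path of the *entire* problem with respect to this barrier. The path has about $\sqrt n$ steps per digit. At each step, nearly all the other scenarios are nearly affine on the region that matters, and a logarithmic number of passes identifies the exceptions. For the lower bound we hide a chain of about $\sqrt n$ constraints per digit among the scenarios, in such a way that each must be searched for separately.

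Several ingredients are borrowed. The path is related to the annealing method of Kalai and Vempala [17] and to the entropic barrier [7], [1]. Keeping some scenarios in the master program is the idea of partial Benders decomposition [11], and Proposition 4 is an analogue of Clarkson's sampling lemma [10]. Our estimator of subgradients uses variance reduction in the manner of [16]. Carmon, Jambulapati, Jin and Sidford [9] use one pass for a whole small ball, and prove lower bounds by hiding the links of a chain in random terms. Their bounds concern the maximum of $N$ functions and involve powers of $1/\varepsilon$. Our lower bound also draws on Nemirovski's random directions [21] and on the "wall" of Bubeck, Jiang, Lee, Li and Sidford [8]. Here the wall must reveal nothing even when it is examined sequentially.

The path is studied in §2 and the algorithm in §3. Section 4 contains the lower bound, and §5 applies both results to stochastic programs with recourse. It is convenient to work with the following problem:

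Minimize

$$F(x)=\sum_{i=1}^N f_i(x)\tag{1}$$

subject to

$$x\in\mathbb B=\{x\in\mathbb R^n:\ |x|\le1\}.$$

Here $N,n\ge2$, $|\cdot|$ is the Euclidean norm, and $F^*$ denotes the optimal value. Our conventions are:

(i) Each $f_i$ is convex and $1$-Lipschitz on $\mathbb R^n$.

(ii) A method learns about the $f_i$ only by naming pairs $(i,x)$. It receives the cut $(f_i(x),f_i'(x))$, where $f_i'$ is an arbitrary fixed selection of subgradients.

(iii) A method *solves* (1) *to accuracy* $\varepsilon\le\frac12$ if, on every instance, it returns with probability at least $\frac23$ a point $x\in\mathbb B$ with $F(x)\le F^*+\varepsilon$.

Put $L=\log(Nn/\varepsilon)$. Theorem 1 shows that

$$O\big(N\sqrt n\,L\log(NnL)\big)+(nL)^{O(1)}\tag{2}$$

cuts suffice. Theorem 2 shows that

$$\Omega\left(N\min\left\{\sqrt{\frac n{\log Nn}}\,\log\frac1\varepsilon,\ \frac n{\log Nn}\right\}\right)\tag{3}$$

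cuts are necessary when $\varepsilon\le n^{-2}$ and $n\ge600^2\log Nn$. All implied constants are absolute. The additive polynomial in (2) has high degree. What is determined here is the coefficient of $N$, and we make no claim of practical efficiency.

## 2. The central path of a sample.

### 2.1. Log-concave laws.

For a probability law $\nu$, let $\bar\nu$ be its mean. If its covariance matrix is $\Sigma$, put $\|x\|_\nu=(x^{\mathsf T}\Sigma^{-1}x)^{1/2}$. The dual norm of a vector $d$ is the standard deviation of $d\cdot X$ when $X$ has law $\nu$.

Write $H(\mu|\nu)=E_\mu\log(d\mu/d\nu)$ for the relative entropy. By Pinsker's inequality, the total variation distance between $\mu$ and $\nu$ is at most $(H(\mu|\nu)/2)^{1/2}$. For every bounded function $h$,

$$E_\mu h\le H(\mu|\nu)+\log E_\nu e^h.\tag{4}$$

Linear images of log-concave laws are log-concave. We use four further known facts.

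(F1) A real log-concave variable $Y$ with mean $0$ and variance $1$ has density at most $1$ and satisfies $\Pr(Y\ge0)\ge1/e$. Its fourth moment is bounded by an absolute constant [20].

(F2) If $Y$ is log-concave and $\Pr(|Y|\le10)\ge0.9$, then $EY^2$ is bounded by an absolute constant (Borell's lemma [5]).

(F3) If $X\in\mathbb R^n$ has a log-concave density proportional to $e^{-V}$, then $\operatorname{Var}V(X)\le n$ [14].

(F4) Let $V$ be convex and $\Lambda$-Lipschitz on $\mathbb B$, with $\Lambda\ge2$. One can draw a point whose law is within total variation $\delta$ of the density proportional to $e^{-V}$ on $\mathbb B$. The number of evaluations of $V$, and of other operations, is polynomial in $n$, $\log\Lambda$ and $1/\delta$ [19].

PROPOSITION 1. *There is an absolute constant $\gamma\in(0,10^{-5}]$ such that every law $\nu$ with a log-concave density has the following properties.*

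(a) *A closed half-space containing a point $y$ with $\|y-\bar\nu\|_\nu\le1/20$ has $\nu$-measure at least $0.3$.*

(b) *If $\mu$ is log-concave and within total variation $3\sqrt\gamma$ of $\nu$, then $\|\bar\mu-\bar\nu\|_\nu\le1/200$.*

(c) *If $\|y-\bar\nu\|_\nu\le\gamma$, then $d\cdot y\le\log E_\nu e^{d\cdot X}+\gamma$ for every $d\in\mathbb R^n$.*

*Proof.* By (F1), the measure in (a) is at least $1/e-1/20$.

For (b), let $Y$ be any affine function with mean $0$ and variance $1$ under $\nu$. Chebyshev's inequality gives $\mu(|Y|\le10)\ge0.99-3\sqrt\gamma$, so $E_\mu Y^2=O(1)$ by (F2). By the Cauchy–Schwarz inequality,

$$|E_\mu Y|\le\int|Y|\,d|\mu-\nu|\le(E_\mu Y^2+1)^{1/2}(6\sqrt\gamma)^{1/2}.$$

This is at most $1/200$ if $\gamma$ is small enough.

For (c), let $Y=d\cdot(X-\bar\nu)$ have standard deviation $s$, and put $A(d)=\log E_\nu e^Y\ge0$. It suffices to show that $\gamma s\le A(d)+\gamma$, which is clear for $s\le1$. If $s=1$, the density bound gives $E|Y|\ge1/4$, so $EY_+\ge1/8$. Since $e^y\ge1+y+y_+^2/2$, we get $A(d)\ge\log(1+1/128)\ge1/129$. As $A$ is convex and $A(0)=0$, it follows that $A(d)\ge s/129$ for all $s\ge1$. ∎

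The constant $\gamma$ is fixed from now on.

### 2.2. Central laws.

For $S\subseteq\{1,\dots,N\}$ put

$$F_S=\sum_{i\in S}f_i,\qquad G_S=\sum_{i\notin S}f_i.$$

The *energy* of a law $\mu$ on $\mathbb B$ is

$$\mathcal E_S(\mu)=E_\mu F_S+G_S(\bar\mu).$$

Thus the scenarios in $S$ are averaged over $\mu$, while the others are charged only at its mean. Let $\lambda$ be the uniform law on $\mathbb B$. For $\beta>0$ define

$$\Phi(S,\beta)=\inf_\mu\{H(\mu|\lambda)+\beta\mathcal E_S(\mu)\}.\tag{5}$$

For $g\in\mathbb R^n$, let $\nu_{\beta,g}$ be the law on $\mathbb B$ with density proportional to $\exp(-\beta(F_S(x)+g\cdot x))$.

PROPOSITION 2. *The infimum in* (5) *is attained by a law $\mu$ of the form*

$$\frac{d\mu}{d\lambda}=e^{\Phi(S,\beta)-V},\qquad V=\beta\Big(F_S+\sum_{i\notin S}l_i\Big),\tag{6}$$

*where $l_i$ is an affine support of $f_i$ at $\bar\mu$. Every law $\mu'$ on $\mathbb B$ satisfies*

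$$H(\mu'|\lambda)+\beta\mathcal E_S(\mu')\ge\Phi(S,\beta)+H(\mu'|\mu).\tag{7}$$

*Moreover, with $\rho(\beta)=n\log(1+\beta N)+2$,*

$$\beta F^*\le\Phi(S,\beta)\le\beta F^*+\rho(\beta).\tag{8}$$

*Proof.* The correspondence $g\mapsto\partial G_S(\bar\nu_{\beta,g})$ maps the ball $|g|\le N$ into itself. It has a closed graph and nonempty convex values, so Kakutani's theorem gives a fixed point $g^*$. Put $\mu=\nu_{\beta,g^*}$. Write $g^*$ as a sum of subgradients at $\bar\mu$ of the $f_i$, $i\notin S$. This defines the $l_i$ and $V$.

For every $\mu'$ we have $\beta\mathcal E_S(\mu')\ge E_{\mu'}V$, with equality when $\mu'=\mu$. Also,

$$H(\mu'|\lambda)+E_{\mu'}V=H(\mu'|\mu)-\log E_\lambda e^{-V}.$$

These relations prove (6) and (7).

The lower bound in (8) follows from $H\ge0$ and Jensen's inequality. For the upper bound, let $x^*$ solve (1) and put $t=1/(1+\beta N)$. The uniform law on $x^*+t(\mathbb B-x^*)$ has relative entropy $n\log(1/t)$ and energy at most $F^*+2Nt$. ∎

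We call $\mu$ the *central law* for $(S,\beta)$, and fix one choice of the $l_i$ for each such pair.

PROPOSITION 3. *Let $\mu$ and $\mu'$ be the central laws for $(S,\beta)$ and $(S,(1+\eta)\beta)$, where $\eta>0$. Then $H(\mu'|\mu)\le2n\eta^2$.*

*Proof.* Combining (7) with the optimality of $\mu'$, we obtain

$$H(\mu'|\mu)\le\eta\beta\big(\mathcal E_S(\mu)-\mathcal E_S(\mu')\big)\le\eta(E_\mu V-E_{\mu'}V).\tag{9}$$

Let $\varphi(s)=\log E_\lambda e^{-sV}$. Applying (F3) to $sV$ gives $\varphi''(s)\le n/s^2\le n$ for $s\ge1$. Hence

$$\log E_\mu e^{2\eta(E_\mu V-V)}=\varphi(1+2\eta)-\varphi(1)-2\eta\varphi'(1)\le2n\eta^2.$$

By (4), $2\eta(E_\mu V-E_{\mu'}V)\le H(\mu'|\mu)+2n\eta^2$. Together with (9), this proves the assertion. ∎

### 2.3. A sampling property.

For $i\notin S$, we measure how far $f_i$ is from being affine under the central law by

$$d_i(S,\beta)=E_\mu\min\{1,\ \beta(f_i-l_i)\}.$$

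Fix an integer $R\ge1$. Draw $i_1,\dots,i_R$ independently and uniformly from $\{1,\dots,N\}$. Independently draw $r$ uniformly from $\{0,\dots,R-1\}$, and put

$$S=S_r=\{i_1,\dots,i_r\}.\tag{10}$$

PROPOSITION 4. *For each fixed $\beta$, the random set* (10) *satisfies*

$$E\sum_{i\notin S}d_i(S,\beta)\le\frac{2N\rho(\beta)}R.$$

*Proof.* Fix $S$ and $i\notin S$, and put $Y=\beta(f_i-l_i)\ge0$. For every law $\mu'$, relations (6) and (4) give

$$\begin{aligned}H(\mu'|\lambda)+\beta\mathcal E_{S\cup\{i\}}(\mu')&\ge H(\mu'|\lambda)+E_{\mu'}(V+Y)\\&=\Phi(S,\beta)+H(\mu'|\mu)+E_{\mu'}Y\\&\ge\Phi(S,\beta)-\log E_\mu e^{-Y}.\end{aligned}$$

Now $-\log E_\mu e^{-Y}\ge E_\mu(1-e^{-Y})\ge d_i/2$. Adding $i$ to $S$ therefore raises $\Phi$ by at least $d_i/2$. Averaging over $i_{r+1}$ and then over $r$, we find

$$\frac1{2N}E\sum_{i\notin S_r}d_i\le E\big[\Phi(S_{r+1},\beta)-\Phi(S_r,\beta)\big]=\frac{E\,\Phi(S_R,\beta)-\Phi(\emptyset,\beta)}R.$$

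By (8), the last numerator is at most $\rho(\beta)$. ∎

## 3. A sampling algorithm.

In §§3.1 and 3.2 we fix $S$ and $\beta$, with central law $\mu$. We suppose that we can sample a log-concave law $\nu$ on $\mathbb B$ within total variation $3\sqrt\gamma$ of $\mu$. The aim is to obtain a better approximation to $\mu$.

### 3.1. Screening the scenarios.

An ellipsoid $D$ with center $a$ is *adapted* to $\nu$ if $\|a-\bar\nu\|_\nu\le1/200$ and

$$\{x:\|x-a\|_\nu\le1/100\}\subseteq D\subseteq\{x:\|x-a\|_\nu\le1/50\}.$$

By (F1) and Chebyshev's inequality, the empirical mean and covariance of $(n/\zeta)^{O(1)}$ samples give such an ellipsoid, except with probability $\zeta$.

Let $D^+$ be the dilation of $D$ about $a$ by the factor $2$. By Proposition 1, $\bar\mu\in D$, and every closed half-space meeting $D^+$ has $\nu$-measure at least $0.3$. In particular $D^+\subseteq\mathbb B$. A finite convex function $h$ is at least $h(y)$ on some closed half-space containing $y$. Therefore

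$$\nu\Big(h\ge\max_{D^+}h\Big)\ge0.3.\tag{11}$$

Draw $J$ independent points from $\nu$, where $J$ is a multiple of $5$. Make a pass at $a$ and at each of these points. For $i\notin S$ put

$$h_i(x)=f_i(x)-f_i(a)-f_i'(a)\cdot(x-a)\ge0,$$

and let $\sigma_i$ be the $(J/5)$th largest of the $J$ sampled values of $h_i$.

PROPOSITION 5. *Suppose $D$ is adapted to $\nu$. Except with probability $2Ne^{-J/50}$, every $i\notin S$ satisfies*

$$\max_{D^+}h_i\le\sigma_i,\qquad\min\{1,\beta\sigma_i\}\le12550\,d_i(S,\beta).\tag{12}$$

*Proof.* By (11) and Hoeffding's inequality, the first relation fails for a given $i$ with probability at most $e^{-J/50}$.

The second is trivial if $d_i\ge1/50$. Otherwise put $t=50d_i/\beta<1/\beta$. Markov's inequality gives $\mu(f_i-l_i>t)\le1/50$, and so

$$\nu(f_i-l_i>t)\le1/25.$$

By (11), $0\le f_i-l_i\le t$ on $D^+$. The vector $u=f_i'(a)-\nabla l_i$ is a subgradient of $f_i-l_i$ at $a$. Since $D^+$ contains the $\|\cdot\|_\nu$-ball of radius $1/50$ about $a$, the dual norm of $u$ is at most $50t$. Hence

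$$E_\nu\big(u\cdot(X-a)\big)^2\le(50t)^2(1+200^{-2}).$$

We also have $h_i(x)\le f_i(x)-l_i(x)-u\cdot(x-a)$. Chebyshev's inequality now gives

$$\nu(h_i>251t)\le\frac1{25}+\frac{1+200^{-2}}{25}<0.1.$$

By Hoeffding's inequality, $\sigma_i\le251t$ except with probability $e^{-J/50}$. ∎

The numbers $\sigma_i$ let us estimate $G_S'(x)=\sum_{i\notin S}f_i'(x)$ anywhere in $D$ without another pass. Given $M\ge1$, select each $i\notin S$ independently with probability $s_i=\min\{1,M\beta\sigma_i\}$, and set

$$\hat g(x)=G_S'(a)+\sum_{i\text{ selected}}\frac{f_i'(x)-f_i'(a)}{s_i}.\tag{13}$$

Errors are measured in the norm $|u|_D=\max_{y\in D}u\cdot(y-a)$, which comes from an inner product.

PROPOSITION 6. *Suppose the first relation in* (12) *holds for all $i\notin S$, and that $\sum_{i\notin S}\min\{1,\beta\sigma_i\}\le B$. For every $x\in D$, the estimate* (13) *uses at most $MB$ new cuts in expectation, and*

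$$E\big|\beta(\hat g(x)-G_S'(x))\big|_D^2\le B/M.$$

*Proof.* The first assertion is the inequality $\sum s_i\le MB$. The vector $u_i=f_i'(x)-f_i'(a)$ is a subgradient of $h_i$ at $x$. For $y\in D$ we have $x+y-a\in D^+$, so

$$u_i\cdot(y-a)\le h_i(x+y-a)-h_i(x)\le\sigma_i.$$

Thus $|u_i|_D\le\sigma_i$. In particular $u_i=0$ when $s_i=0$, and (13) is unbiased. Its scaled variance is at most

$$\sum_{0<s_i<1}\frac{\beta^2\sigma_i^2}{s_i}=\frac1M\sum_{0<s_i<1}\beta\sigma_i\le\frac BM.\qquad∎$$

### 3.2. The local problem.

On $Z=D\times\{g:|g|\le N\}$ consider

$$\Psi(x,g)=\beta\big(G_S(x)-g\cdot x\big)-\log\int e^{-\beta(F_S(y)+g\cdot y)}\,d\lambda(y).$$

This function is convex in $x$ and concave in $g$. We seek its saddle point by the ellipsoid method.

A center outside $Z$ is separated from $Z$ as usual. At a center $z_t=(x_t,g_t)\in Z$, put $\nu_t=\nu_{\beta,g_t}$. We compute estimates $\hat g_t$ and $y_t\in\mathbb B$ that are intended to satisfy

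$$\big|\beta(\hat g_t-G_S'(x_t))\big|_D\le\gamma,\qquad\|y_t-\bar\nu_t\|_{\nu_t}\le\gamma.\tag{14}$$

We then retain the half-space $e_t\cdot(z-z_t)\le0$, where

$$e_t=\beta(\hat g_t-g_t,\ x_t-y_t).$$

If $e_t=0$ we stop. The output is an average of the $z_t$, chosen by the method of accuracy certificates [23].

PROPOSITION 7. *Suppose $D$ is adapted to $\nu$ and* (14) *holds at every step. After $O(n^2\log(2+\beta N))$ steps one obtains $(\tilde x,\tilde g)\in Z$ such that*

$$H(\mu|\nu_{\beta,\tilde g})\le4\gamma,\qquad F(\tilde x)\le F^*+\frac{\rho(\beta)+1}\beta.\tag{15}$$

*Proof.* Each function $z\mapsto e_t\cdot z$ varies over $Z$ by at most $\Gamma=8\beta N+1$. Suppose some $z\in Z$ has $e_t\cdot(z_t-z)>\gamma$ for all $t$. Then no point of $z+(\gamma/\Gamma)(Z-z)$ is ever removed. Since $Z$ is an affine image of a product of two unit balls, this contradicts the decrease in volume after $O(n^2\log(\Gamma/\gamma))$ steps.

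By the minimax theorem there are therefore weights $\omega_t\ge0$, with sum $1$, such that

$$\sum_t\omega_t\,e_t\cdot(z_t-z)\le\gamma\qquad\text{for all }z\in Z.\tag{16}$$

The procedure of [23] computes such weights in polynomial time from a run of this order of length. Put $(\tilde x,\tilde g)=\sum\omega_tz_t$.

Let $z=(x,g)\in Z$. By convexity and (14),

$$\Psi(x_t,g_t)-\Psi(x,g_t)\le\beta(\hat g_t-g_t)\cdot(x_t-x)+2\gamma.$$

With $d=\beta(g_t-g)$, Proposition 1(c) gives

$$\Psi(x_t,g)-\Psi(x_t,g_t)=d\cdot x_t-\log E_{\nu_t}e^{d\cdot X}\le d\cdot(x_t-y_t)+\gamma.$$

Add these inequalities and average with the weights $\omega_t$. Using (16), convexity in $x$ and concavity in $g$, we get

$$\Psi(\tilde x,g)-\Psi(x,\tilde g)\le4\gamma\qquad\text{for all }(x,g)\in Z.\tag{17}$$

Write $\Phi=\Phi(S,\beta)$, and let $g^*$ be as in the proof of Proposition 2. Then $(\bar\mu,g^*)\in Z$. Direct substitution and the relation $g^*\in\partial G_S(\bar\mu)$ give

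$$\Psi(\bar\mu,g)=\Phi-H(\mu|\nu_{\beta,g}),\qquad\Psi(x,g^*)\ge\Phi.$$

Taking $(x,g)=(\bar\mu,g^*)$ in (17) proves the first part of (15).

Next take $x=\bar\mu$ and $g=-F_S'(\tilde x)$. The function $F_S(y)+g\cdot y$ is then least at $\tilde x$. Hence

$$\beta F(\tilde x)\le\Psi(\tilde x,g)\le\Phi+4\gamma,$$

and (8) gives the second part. ∎

### 3.3. Summary of the algorithm.

Put $\eta=\sqrt{\gamma/n}$ and $\beta_k=(\gamma/N)(1+\eta)^k$. Let $K$ be the first index with $\rho(\beta_K)+1\le\varepsilon\beta_K$. Then

$$\log(2+\beta_KN)=O(L),\qquad K=O(\sqrt n\,L).$$

Let $\tau=O(n^2L)$ bound the number of steps in Proposition 7 for all $\beta\le\beta_K$, and set

$$\zeta=\frac1{100K\tau},\qquad J=5\lceil10\log(100NK)\rceil.$$

The total number of points sampled below is polynomial in $n$ and $L$. They are drawn by (F4), with errors in total variation that sum to at most $0.01$. This takes at most $P=(nL)^{O(1)}$ evaluations of $F_S$, where $P$ does not depend on $S$. Finally, set

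$$R=\lceil N/P\rceil,\qquad B=3\cdot10^5KP\rho(\beta_K),\qquad M=B/(\gamma^2\zeta).$$

*Step 0.* Choose $S$ by (10). Set $g^0=0$ and $k=1$.

*Step 1.* Put $\beta=\beta_k$ and $\nu=\nu_{\beta_{k-1},g^{k-1}}$. From samples of $\nu$, construct an ellipsoid $D$ that is adapted to $\nu$ except with probability $\zeta$.

*Step 2.* Make the $J+1$ passes of §3.1 and compute the $\sigma_i$. Abandon the run if $\sum\min\{1,\beta\sigma_i\}>B$.

*Step 3.* Carry out §3.2. Obtain each $\hat g_t$ from (13) with a fresh selection, and abandon the run if this would take more than $MB/\zeta$ cuts. Take $y_t$ to be the mean of $\lceil n/(\gamma^2\zeta)\rceil$ samples of $\nu_t$. Call the result $(x^k,g^k)$.

*Step 4.* If $k=K$, return $x^K$. Otherwise increase $k$ by one and go to Step 1.

THEOREM 1. *The algorithm solves* (1) *to accuracy $\varepsilon$, and the number of cuts it uses is bounded by* (2). *Its remaining work, counted in operations on real numbers, is polynomial in $N$, $n$ and $L$.*

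*Proof.* Step 2 uses at most $NK(J+1)$ cuts in all, which is the first term of (2). Since $|S|\le R-1<N/P$, all evaluations of $F_S$ together use at most $N$ cuts. The estimates (13) use at most $K\tau MB/\zeta=(nL)^{O(1)}$ cuts. The bound on the remaining work follows from (F4) and the proof of Proposition 7.

For correctness, we may suppose that all samples are exact, at a cost of $0.01$ in probability. By Proposition 4 and Markov's inequality, with probability at least $0.9$,

$$\sum_{k=1}^K\sum_{i\notin S}d_i(S,\beta_k)\le20KP\rho(\beta_K).\tag{18}$$

Fix such an $S$, and let $\mu_k$ be the central law for $(S,\beta_k)$. We show by induction that, outside the exceptional events counted below,

$$H(\mu_k|\nu_{\beta_k,g^k})\le4\gamma.\tag{19}$$

For $k=0$, the logarithm of the ratio of the two densities is at most $2\beta_0N=2\gamma$.

Suppose (19) holds for $k-1$. By Proposition 3 and Pinsker's inequality, the law $\nu$ of Step 1 is within total variation $\sqrt{2\gamma}+\sqrt\gamma\le3\sqrt\gamma$ of $\mu_k$. Thus §§3.1 and 3.2 apply.

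The ellipsoid is adapted except with probability $\zeta$, and (12) holds except with probability $0.02/K$. By (12) and (18), Step 2 does not abandon the run. At each step of the ellipsoid method there are three possible failures: too many cuts, or a violation of one of the two relations (14). Each has conditional probability at most $\zeta$. This follows from Markov's inequality, Proposition 6 and the identity $E\|X-\bar\nu_t\|_{\nu_t}^2=n$. If none occurs, Proposition 7 gives (19) for $k$.

The total probability of failure is at most

$$0.01+0.1+0.02+4K\tau\zeta<1/3.$$

At $k=K$, (15) gives $F(x^K)\le F^*+\varepsilon$. ∎

## 4. A lower bound.

### 4.1. The instances.

Assume $n\ge600^2\log Nn$ and $\varepsilon\le n^{-2}$. The notation of this section is independent of that of §3. Put

$$\delta=6\sqrt{\frac{\log Nn}n},\qquad b=2\delta\le\frac1{50},\qquad k=\left\lfloor\min\left\{\frac{\log(1/\varepsilon)}{12b},\ \frac1{4b^2}\right\}\right\rfloor.$$

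Then $1\le k\le n/2$ and $b\sqrt k\le1/2$.

Fix a polyhedral norm with $|x|\le\|x\|\le2|x|$. By [2], we may choose one whose epigraph is the projection of a polyhedron with $O(n)$ variables and inequalities. Let $U$ be its unit ball. The dual norm satisfies $|u|\le2\|u\|_*$.

Let $v_1,\dots,v_k$ be a uniformly random orthonormal system. For $0\le j\le k$ define

$$\alpha_j=(1+b)^{-j},\qquad x_j=\sum_{s=1}^j\alpha_sv_s,\qquad C_j=\operatorname{conv}\bigcup_{s=0}^j(x_s+\alpha_sU).$$

Let $w_j(x)$ be the distance from $x$ to $C_j$ in the norm $\|\cdot\|$. Then

$$w_j(x)=\max_{\|u\|_*\le1}\Big[u\cdot x-\max_{0\le s\le j}\big(u\cdot x_s+\alpha_s\|u\|_*\big)\Big],\tag{20}$$

and the maximizers are exactly the subgradients of $w_j$ at $x$.

Put $r_l(x)=1-b\sum_{s=1}^lv_s\cdot x$. Since $b\alpha_s=\alpha_{s-1}-\alpha_s$,

$$r_l(x_j)=\alpha_{\min(j,l)},\qquad|\nabla r_l|\le1/2.\tag{21}$$

With $\kappa=(1+b)^{-1}+3b$, define the *links*

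$$h_1(x)=\alpha_1-v_1\cdot x,\qquad h_{l+1}(x)=\kappa\,v_l\cdot x-v_{l+1}\cdot x-3b\,r_l(x)\quad(1\le l<k).$$

Each link is affine, has a gradient of length at most $3$, and vanishes at $x_k$.

Choose $\iota_1,\dots,\iota_k$ uniformly from $\{1,\dots,N\}$, independently of each other and of the $v_s$. Set

$$f_i(x)=\max\big\{w_k(x),\ h_l(x)/3\ \text{ for all }l\text{ with }\iota_l=i\big\}.\tag{22}$$

If $w_k$ attains this maximum, $f_i'(x)$ is the lexicographically least subgradient of $w_k$ at $x$. Otherwise it is the gradient of the first term $h_l/3$ that attains it.

The $f_i$ are nonnegative and $2$-Lipschitz. They all vanish at $x_k$, and $|x_k|\le\sqrt n$. The functions $f_i(\sqrt n\,x)/(2\sqrt n)$ therefore form an instance of (1). A solution of that instance to accuracy $\varepsilon$ gives a point with

$$\sum_if_i(x)\le\varepsilon',\qquad\varepsilon'=2\sqrt n\,\varepsilon.\tag{23}$$

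### 4.2. Blind points.

Given $x$ and $j$, let $u$ be the lexicographically least subgradient of $w_j$ at $x$. Choose a nearest point $y\in C_j$ and write it as

$$y=\sum_{s=0}^j\theta_sx_s+\alpha z,\qquad\alpha=\sum_{s=0}^j\theta_s\alpha_s,\qquad\|z\|\le1,$$

where the $\theta_s$ are convex weights. These choices are made by a fixed measurable rule from $x,v_1,\dots,v_j$ alone. By (21),

$$r_l(y)\ge\alpha/2\qquad(j\le l\le k).\tag{24}$$

We say that $x$ is *blind at level $j$* if

$$|v_s\cdot u|\le\delta|u|\quad\text{and}\quad|v_s\cdot z|\le\delta\qquad\text{for all }s>j.$$

PROPOSITION 8. *If $x$ is blind at level $j$, the cuts of* (22) *at $x$ are unchanged when $w_k$ is replaced by $w_j$ and all links after $h_{j+1}$ are deleted.*

*Proof.* For $l>j$,

$$u\cdot x_l+\alpha_l\|u\|_*\le u\cdot x_j+\Big(b\sum_{s=j+1}^l\alpha_s+\alpha_l\Big)\|u\|_*=u\cdot x_j+\alpha_j\|u\|_*.$$

Thus $u$ gives the same value in (20) for $k$ as for $j$. Since $w_k\le w_j$ everywhere, we conclude that

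$$w_k(x)=w_j(x),\qquad u\in\partial w_k(x)\subseteq\partial w_j(x).$$

So $u$ is also the lexicographically least subgradient of $w_k$.

For $j<l<k$, the vectors $v_l$ and $v_{l+1}$ are orthogonal to $x_0,\dots,x_j$. By blindness and (24),

$$h_{l+1}(y)\le(\kappa+1)\delta\alpha-3\delta\alpha<0.$$

Hence $h_{l+1}(x)/3<\|x-y\|=w_k(x)$, and this link does not attain the maximum in (22). ∎

PROPOSITION 9. *A point that is blind at a level $j<k$ does not satisfy* (23).

*Proof.* Suppose it does. Then $h_l(x)\le3\varepsilon'$ for every $l$, and $|x-y|\le w_j(x)=w_k(x)\le\varepsilon'$. In terms of $e_l=\alpha_l-v_l\cdot x$, the links are

$$h_1(x)=e_1,\qquad h_{l+1}(x)=e_{l+1}-\kappa e_l-3b^2\sum_{s=1}^le_s.$$

Put $A=3\varepsilon'/b$ and $\omega=1+5b$. We claim that $e_l\le A\omega^l$. This holds for $l=1$, and inductively

$$e_{l+1}\le bA+\kappa A\omega^l+3b^2A\frac{\omega^{l+1}}{5b}\le A\omega^l\big(b+(1+3b)+b\big)=A\omega^{l+1}.$$

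Since $b\ge12/\sqrt n$, we have $A\le n\varepsilon/2\le\sqrt\varepsilon/2$. Also $\omega^k/\alpha_k\le e^{6bk}\le\varepsilon^{-1/2}$. Therefore $A\omega^k\le\alpha_k/2$. In particular $\varepsilon'\le b\alpha_k/6$, and

$$v_{j+1}\cdot x\ge\alpha_{j+1}/2.\tag{25}$$

On the other hand,

$$r_j(x)=\alpha_j+b\sum_{s=1}^je_s\le\alpha_j+\alpha_k/10.$$

By (24) and (21), $\alpha\le2r_j(y)\le2r_j(x)+\varepsilon'\le3\alpha_j$. Blindness now gives

$$v_{j+1}\cdot x\le\delta\alpha+\varepsilon'\le3\delta\alpha_j+b\alpha_k/6<\alpha_{j+1}/2,$$

contrary to (25). ∎

### 4.3. The number of cuts.

THEOREM 2. *Let $n\ge600^2\log Nn$ and $\varepsilon\le n^{-2}$. Every randomized method that solves* (1) *to accuracy $\varepsilon$ needs more than $kN/16$ cuts in the worst case. In particular, it needs the number of cuts given in* (3).

*Proof.* Consider a method that uses at most $kN/16$ cuts, and fix its random choices. We compare its actual run on (22) with a simulated run.

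The simulation has a level $j$, initially $0$. It answers a request $(i,x)$ from (22), with $w_j$ in place of $w_k$ and with all links after $h_{j+1}$ deleted. If $j<k$ and $i=\iota_{j+1}$, the level then rises by one.

We first show that the simulation is almost always faithful. Fix all the $\iota_l$. An answer at level $j$ depends only on $v_1,\dots,v_j$, unless it raises the level, in which case it may also depend on $v_{j+1}$. Condition on the history before a request at level $j$ and on $v_1,\dots,v_j$. Then $u$ and $z$ are determined, while each later $v_s$ is uniform on the unit sphere of a subspace of dimension at least $n/2$. The usual bound for spherical caps gives, for any fixed vector $d$,

$$\Pr\big(|v_s\cdot d|>\delta|d|\big)\le2e^{-n\delta^2/4}=2(Nn)^{-9}.$$

There are at most $Nn$ requested points, counting the output as one of them. All are blind at their respective levels, except with probability at most $4Nn^2(Nn)^{-9}<0.01$. When all are blind, Proposition 8 shows inductively that the two runs coincide.

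We next show that the simulation seldom reaches level $k$. Fix the vectors $v_s$ and the indices $\iota_1,\dots,\iota_j$. Until $\iota_{j+1}$ is named, the sequence of requests at level $j$ does not depend on $\iota_{j+1}$. Level $j$ is therefore left within its first $N/8$ requests with probability at most $1/8$. To reach level $k$ in $kN/16$ requests, at least $k/2$ levels must be left this quickly. By Markov's inequality, this has probability at most $1/4$.

Outside these two events, the actual output is blind at a level below $k$, and it fails (23) by Proposition 9. The probability of success is thus at most $0.26$. Averaging over the random choices of the method, we find a fixed instance on which it succeeds with probability less than $2/3$. ∎

COROLLARY 1. *There is an absolute constant $C$ with the following property. If $n^C\le N\le e^{n/C}$ and $e^{-\sqrt n}\le\varepsilon\le n^{-2}$, the least number of cuts with which* (1) *can be solved to accuracy $\varepsilon$ lies between*

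$$\Omega\left(\frac{N\sqrt n\log(1/\varepsilon)}{\log N}\right)\qquad\text{and}\qquad O\big(N\sqrt n\log(1/\varepsilon)\log^2N\big).$$

*Proof.* In this range $L=O(n)$, so the additive term in (2) is $O(N)$ when $C$ is large. Also $L=O(\log N\cdot\log(1/\varepsilon))$ and $\log(NnL)=O(\log N)$. For the lower bound, use $\log(1/\varepsilon)\le\sqrt n$ in (3). ∎

## 5. Stochastic programs with recourse.

Consider $N$ scenarios with probabilities $p_i$, and the program:

Minimize

$$z(x)=cx+\sum_{i=1}^Np_iQ_i(x)\tag{26}$$

subject to

$$x\in X,$$

where $X$ is a given nonempty polytope and

$$Q_i(x)=\min\{q_iy\mid W_iy\ge\xi_i-T_ix,\ y\ge0\}.\tag{27}$$

Solving (27) gives $Q_i(x)$ and optimal multipliers $\pi$, and hence the subgradient $-\pi T_i$. Let $z^*$ be the optimal value of (26).

COROLLARY 2. *Suppose $X$ lies in the ball of radius $\Delta$ about the origin, each $Q_i$ is finite and $\Lambda$-Lipschitz on $\mathbb R^n$, and $|c|\le\Lambda$. Let $0<\varepsilon\le1/2$. With probability at least $2/3$, one can find $x\in X$ with $z(x)\le z^*+\varepsilon\Lambda\Delta$ by solving a number of programs* (27) *bounded by* (2).

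*Proof.* Apply Theorem 1 to the $N$ functions $p_iQ_i$ and the known function $cx+2\Lambda\operatorname{dist}(x,X)$, after scaling the variable by $\Delta$ and the values by $3\Lambda\Delta$. Use accuracy $\varepsilon/3$. The sum of these functions agrees with $z$ on $X$. Since $z$ is $2\Lambda$-Lipschitz, the sum at any point is at least the value of $z$ at the projection of that point onto $X$. We return the projection of the output. ∎

If some decisions have no feasible recourse, replace (27) by

$$\min\{q_iy+\Theta\,ev\mid W_iy+v\ge\xi_i-T_ix,\ y\ge0,\ v\ge0\},$$

where $e=(1,\dots,1)$. Suppose (26) is solvable, and let $p_i\pi_i$ be optimal multipliers for the second-stage constraints of its deterministic equivalent. Choose $\Theta$ to exceed every component of every $\pi_i$ by at least $1$. The modified recourse costs are then finite and Lipschitz. By weak duality, every $x\in X$ with feasible $(y_i,v_i)$ satisfies

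$$cx+\sum_ip_i\big(q_iy_i+(\Theta-1)ev_i\big)\ge z^*.$$

Consequently, a solution within $\varepsilon$ of the modified optimum has cost at most $z^*+\varepsilon$ and expected infeasibility $\sum p_iev_i\le\varepsilon$. The number of cuts depends on $\Theta$ only through its logarithm.

The lower bound already holds in the setting of [27], where only the right-hand side is random.

PROPOSITION 10. *The functions* (22) *have the form* (27), *with $q_i$, $W_i$ and $T_i$ independent of $i$ and with $O(n)$ rows and columns. A feasible recourse exists for every $x$.*

*Proof.* The value $f_i(x)$ is the least $t\ge0$ for which there are convex weights $\theta_0,\dots,\theta_k$ with

$$\Big\|x-\sum_s\theta_sx_s\Big\|\le t+\sum_s\theta_s\alpha_s,\qquad t\ge h_l(x)/3-m_{il}\quad(1\le l\le k).$$

Here $m_{il}=0$ if $\iota_l=i$, and otherwise $m_{il}$ is the diameter of $C_k$. In the second case the inequality is redundant, because

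$$h_l(x)/3\le\|x-x_k\|\le w_k(x)+\operatorname{diam}C_k.$$

The norm inequality has a linear description of size $O(n)$, and only the constants $m_{il}$ depend on the scenario. A large $t$ is always feasible. ∎

Theorem 2 concerns methods that receive only values and subgradients. It does not restrict methods that inspect the data of the scenarios, such as the reuse of optimal bases in [27, §5]. We have not determined the optimal count when $N$ is comparable to $n$, or when $\varepsilon$ is far below $e^{-\sqrt n}$. We also do not know whether a deterministic method can attain the factor $\sqrt n$.

## REFERENCES

[1] J. ABERNETHY AND E. HAZAN, *Faster convex optimization: Simulated annealing with an efficient universal barrier*, Proc. International Conference on Machine Learning, 2016.

[2] A. BEN-TAL AND A. NEMIROVSKI, *On polyhedral approximations of the second-order cone*, Math. Oper. Res., 26 (2001), pp. 193–205.

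[3] J. R. BIRGE AND F. V. LOUVEAUX, *A multicut algorithm for two-stage stochastic linear programs*, European J. Oper. Res., 34 (1988), pp. 384–392.

[4] X. BLANCHOT, F. CLAUTIAUX, B. DETIENNE, A. FROGER AND M. RUIZ, *The Benders by batch algorithm*, European J. Oper. Res., 309 (2023), pp. 202–216.

[5] C. BORELL, *Convex measures on locally convex spaces*, Ark. Mat., 12 (1974), pp. 239–252.

[6] G. BRAUN, C. GUZMÁN AND S. POKUTTA, *Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory*, IEEE Trans. Inform. Theory, 63 (2017), pp. 4709–4724.

[7] S. BUBECK AND R. ELDAN, *The entropic barrier: Exponential families, log-concave geometry, and self-concordance*, Math. Oper. Res., 44 (2019), pp. 264–276.

[8] S. BUBECK, Q. JIANG, Y. T. LEE, Y. LI AND A. SIDFORD, *Complexity of highly parallel non-smooth convex optimization*, Advances in Neural Information Processing Systems, 2019.

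[9] Y. CARMON, A. JAMBULAPATI, Y. JIN AND A. SIDFORD, *Thinking inside the ball: Near-optimal minimization of the maximal loss*, Proc. Conference on Learning Theory, 2021.

[10] K. L. CLARKSON, *Las Vegas algorithms for linear and integer programming when the dimension is small*, J. ACM, 42 (1995), pp. 488–499.

[11] T. G. CRAINIC, M. HEWITT, F. MAGGIONI AND W. REI, *Partial Benders decomposition: General methodology and application to stochastic network design*, Transportation Sci., 55 (2021), pp. 414–435.

[12] G. B. DANTZIG AND A. MADANSKY, *On the solution of two-stage linear programs under uncertainty*, Proc. Fourth Berkeley Symposium, vol. 1, 1961, pp. 165–176.

[13] S. DONG, H. JIANG, Y. T. LEE, S. PADMANABHAN AND G. YE, *Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity*, Advances in Neural Information Processing Systems, 2022.

[14] M. FRADELIZI, M. MADIMAN AND L. WANG, *Optimal concentration of information content for log-concave densities*, High Dimensional Probability VII, Birkhäuser, 2016, pp. 45–60.

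[15] J. L. HIGLE AND S. SEN, *Stochastic decomposition: An algorithm for two-stage linear programs with recourse*, Math. Oper. Res., 16 (1991), pp. 650–669.

[16] R. JOHNSON AND T. ZHANG, *Accelerating stochastic gradient descent using predictive variance reduction*, Advances in Neural Information Processing Systems, 2013.

[17] A. T. KALAI AND S. VEMPALA, *Simulated annealing for convex optimization*, Math. Oper. Res., 31 (2006), pp. 253–266.

[18] G. LAN, *Complexity of stochastic dual dynamic programming*, Math. Programming, 191 (2022), pp. 717–754; arXiv:1912.07702.

[19] L. LOVÁSZ AND S. VEMPALA, *Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization*, Proc. 47th IEEE Symposium on Foundations of Computer Science, 2006, pp. 57–68.

[20] ———, *The geometry of logconcave functions and sampling algorithms*, Random Structures Algorithms, 30 (2007), pp. 307–358.

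[21] A. NEMIROVSKI, *On parallel complexity of nonsmooth convex optimization*, J. Complexity, 10 (1994), pp. 451–463.

[22] A. NEMIROVSKI, A. JUDITSKY, G. LAN AND A. SHAPIRO, *Robust stochastic approximation approach to stochastic programming*, SIAM J. Optim., 19 (2009), pp. 1574–1609.

[23] A. NEMIROVSKI, S. ONN AND U. G. ROTHBLUM, *Accuracy certificates for computational problems with convex structure*, Math. Oper. Res., 35 (2010), pp. 52–78.

[24] A. NEMIROVSKI AND D. YUDIN, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[25] A. RUSZCZYŃSKI, *A regularized decomposition method for minimizing a sum of polyhedral functions*, Math. Programming, 35 (1986), pp. 309–333.

[26] P. M. VAIDYA, *A new algorithm for minimizing convex functions over convex sets*, Math. Programming, 73 (1996), pp. 291–341.

[27] R. M. VAN SLYKE AND R. WETS, *L-shaped linear programs with applications to optimal control and stochastic programming*, SIAM J. Appl. Math., 17 (1969), pp. 638–663.

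[28] B. WOODWORTH AND N. SREBRO, *Tight complexity bounds for optimizing composite objectives*, Advances in Neural Information Processing Systems, 2016.
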